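\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hy}{\mathbb{H}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{Order-Free Projection Equations for\\ Analytic Power-Law Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Student distributions, the projection equations of the Basu et al. and Jones et al. divergences give the same fitted contours whatever the order of the divergence. We study this property among real-analytic models with a unique, non-degenerate, well-separated mode. We show that if it holds for two orders, then it holds for all admissible orders. A model with the property on a $d$-dimensional sample space has at most $d(d+3)/2$ parameters. For $d\ge2$, exactly $2d+1$ models attain the bound, up to equivalence, and the Student model is one of them. For $d=1$ we find all models with the property. We also give the estimators for the $2d+1$ extremal models.
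\end{abstract}

\section{Introduction}
A minimum divergence estimator replaces the data by the nearest member of a model. We consider two families of divergences that are used in robust statistics. Let $p$ and $p'$ be densities with respect to a measure $m$, and let $\alpha>0$, $\alpha\ne1$.
\begin{enumerate}
\item[(a)] The Basu et al. divergence of order $\alpha$ \cite{Basu}:
\[
B_\alpha(p,p'):=\frac{\alpha}{1-\alpha}\int p\,p'^{\,\alpha-1}dm-\frac1{1-\alpha}\int p^\alpha dm+\int p'^{\,\alpha}dm .
\]
\item[(b)] The Jones et al. divergence of order $\alpha$ \cite{Jones}:
\[
\mathscr I_\alpha(p,p'):=\frac{\alpha}{1-\alpha}\ln\int p\,p'^{\,\alpha-1}dm-\frac1{1-\alpha}\ln\int p^\alpha dm+\ln\int p'^{\,\alpha}dm .
\]
\end{enumerate}
Both tend to the relative entropy as $\alpha\to1$.

Fix statistics $f=[f_1,\dots,f_k]^\top$. The model adapted to the order $\alpha$ is the power-law family in which $p^{\alpha-1}$ is an affine function of $f$. For $\alpha=1$ it is the exponential family. On a regular family of this kind, minimizing either divergence leads to the \emph{projection equation}
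\begin{equation}\label{eq:proj}
\E_{\alpha,\theta}[f]=\bar f ,
\end{equation}
where $\bar f$ is the sample average of $f$ and $\E_{\alpha,\theta}$ denotes expectation under the model. See \cite{CS} for $\alpha=1$, Kumar and Sundaresan \cite{KS} for $\mathscr I_\alpha$ on finite alphabets, and Gayen and Kumar \cite{GK} for the continuous case. The corresponding notion of sufficiency is developed in \cite{GK2}.

This reduction ties the order $\alpha$ to the tail index of the model, which is seldom known. For Student distributions the tie turns out to be harmless. For every number of degrees of freedom greater than two, the estimators of mean and covariance are those of the normal model \cite{EKK}, \cite[Sec.~IV-A]{GK}. Thus the fitted ellipsoids do not depend on $\alpha$, and they are estimated consistently under a wrong tail index. We call a model \emph{order-free} if its fitted contours do not depend on $\alpha$, and we ask which models are order-free.

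Several earlier results are close to this question. Entropies that are monotone functions of the same power integral have the same maximizers; see Hino \cite{Hino}. That statement concerns a single order. In regression, Li and Duan \cite{LD} showed that linear conditional expectations suffice for consistency under a wrong link. Eaton \cite{Eaton} showed that linearity in all directions characterizes elliptical probability distributions. Here the measure may be infinite, only a cone of directions is available, and linearity has to be deduced. Condition (d) of Theorem \ref{thm:char} below is essentially the defining property of a proper dispersion model \cite{Jor,JL}. In that area, Daniels \cite{Dan} and Bl{\ae}sild and Jensen \cite{BJ} showed that the normal, gamma and inverse Gaussian laws are the only univariate ones with an exact renormalized saddlepoint approximation. Our classifications are in the same spirit.

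All our results concern \emph{analytic models} (Definition \ref{def:model}): $f$ and the density of $m$ are real-analytic, and each member of the family has a unique, non-degenerate, well-separated mode. The contributions are as follows.
\begin{itemize}
\item[1.] If two different admissible orders always give the same contours, then all admissible orders do. This happens exactly when the standardized contour function has a distribution under $m$ that is free of the parameter (Theorem \ref{thm:char}).
\item[2.] An order-free model on a $d$-dimensional sample space has at most $d(d+3)/2$ parameters, the number in the Student family (Theorem \ref{thm:bound}).
\item[3.] For $d\ge2$ there are, up to equivalence, exactly $2d+1$ order-free models with this many parameters. Each consists of the quadratic statistics on a sheet of a quadric, with a linear weight (Theorem \ref{thm:multi}).
\item[4.] For $d=1$ the two-parameter order-free models are, up to equivalence, six individual models and a one-parameter series (Theorem \ref{thm:line}).
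\item[5.] We give the densities and estimators for the models in item 3. We also show that, in an order-free model, the robust divergences with $\alpha>1$ are minimized along the true contours for every non-increasing profile (Section \ref{sec:app}).
\end{itemize}

Section \ref{sec:def} contains the definitions and examples. Section \ref{sec:char} characterizes order-free models, and Section \ref{sec:class} proves the bound and the classifications. Section \ref{sec:app} treats estimation, and Section \ref{sec:sum} concludes. The Appendix solves the differential equations needed for $d=1$.

\section{Order-free models: definition and examples}\label{sec:def}
In this section we define the models and record their basic properties. The letter $c$ denotes a constant that may change from line to line.

\subsection{Analytic models}
\begin{definition}\label{def:model}
Let $\Sp$ be a connected real-analytic manifold of dimension $d$, for instance a domain in $\R^d$. Let $m$ be a measure on $\Sp$ with a positive analytic density in every chart. Let $f:\Sp\to\R^k$ be analytic, with $1,f_1,\dots,f_k$ linearly independent. Let $\Theta\subset\R^k$ be a non-empty connected open cone. These data form a $k$-parameter \emph{analytic model} if, for every $\theta\in\Theta$,
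\begin{enumerate}
\item[(i)] $\int e^{-\theta^\top f}dm<\infty$;
\item[(ii)] $\theta^\top f$ attains its minimum at exactly one point $x(\theta)$, called the \emph{mode}, and its Hessian $H(\theta)$ there is positive definite;
\item[(iii)] the \emph{contour function} $T_\theta:=\theta^\top[f-f(x(\theta))]$ has a compact sublevel set $\{T_\theta\le\epsilon\}$ for some $\epsilon>0$.
\end{enumerate}
Two models are \emph{equivalent} if their image measures $f_*m$ agree up to an invertible affine map of $\R^k$ and a constant factor.
\end{definition}

We write $V:=\operatorname{span}\{1,f_1,\dots,f_k\}$. If $m$ has density $m_0$ at $x(\theta)$, put
\[
q(\theta):=\big[\det H(\theta)/m_0^2\big]^{1/d}.
\]
This does not depend on the chart, and $q(\lambda\theta)=\lambda q(\theta)$. Let $\sigma_\theta$ be the image of $m$ under $T_\theta$. By (i), it is finite on bounded sets. Let $y_\theta(t)$ be the conditional mean of $f-f(x(\theta))$ under $m$, given $T_\theta=t$.

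\begin{lemma}\label{lem:basic}
Let $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $|f|\le c(1+T_\theta)$.
\item[(b)] The functions $x(\cdot)$ and $q(\cdot)$ are analytic. For $\theta'$ near $\theta$, $x(\theta')$ is the only critical point of $\theta'^\top f$ in a fixed neighbourhood of $x(\theta)$.
\item[(c)] Near $t=0$, $\sigma_\theta$ has density $t^{d/2-1}A(t)$, where $A$ is analytic and $A(0)=[2\pi/q(\theta)]^{d/2}/\Gamma(d/2)$. The function $y_\theta$ is analytic near $0$, and $|y_\theta(t)|\le ct$ for $\sigma_\theta$-almost all $t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Since $\Theta$ is open, $\theta^\top f\pm\epsilon f_i$ is bounded below for small $\epsilon$.

(b) By (a), $T_\theta(x(\theta'))\to0$ as $\theta'\to\theta$. Hence $x(\theta')\to x(\theta)$ by (ii) and (iii), and the implicit function theorem applies.

(c) By the analytic Morse lemma, small sublevel sets lie in a chart in which $T_\theta=|z|^2/2$. The spherical average of an analytic function of $z$ is analytic in $|z|^2$. This gives the local statements and $y_\theta(0)=0$. The global bound then follows from (a).
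\end{IEEEproof}

\subsection{The power-law families of a model}
For $t\ge0$, let $K_\alpha(t):=[1-(\alpha-1)t]_+^{1/(\alpha-1)}$ and $K_1(t):=e^{-t}$. Call $\alpha$ \emph{admissible} if $\alpha\ge1$, or if
\[
\frac d{d+2}<\alpha<1\quad\text{and}\quad\int(1+|f|)^{-\alpha/(1-\alpha)}dm<\infty .
\]
For admissible $\alpha$, the power-law family of the model is
\[
p_{\alpha,\theta}:=K_\alpha(T_\theta)\Big/\int K_\alpha(T_\theta)\,dm,\qquad\theta\in\Theta .
\]
By Lemma \ref{lem:basic}(a), $f$ is integrable under each member. For $\alpha\neq1$ this is a $\mathbb B^{(\alpha)}$-family with constant $h$, in the terminology of \cite{GK}. Since $T_{\lambda\theta}=\lambda T_\theta$, the ray of $\theta$ fixes the contours and the position on the ray fixes the scale.

\begin{lemma}\label{lem:range}
Let $\alpha$ be admissible.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:proj} has at most one solution in $\Theta$.
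\item[(b)] For fixed $\theta$, the function $\mu_\alpha(\lambda):=\E_{\alpha,\lambda\theta}[T_\theta]$ is a decreasing homeomorphism of $(0,\infty)$ onto an interval $(0,t_\infty)$ that does not depend on $\alpha$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Write two members as $\phi(g)$ and $\phi(g')$, with $g,g'\in V$ and $\phi$ a fixed monotone function. Equal means give $\int[\phi(g)-\phi(g')](g-g')\,dm=0$, so the densities coincide. Comparing their maxima, we get $T_\theta=T_{\theta'}$ near the mode. Hence $\theta=\theta'$.

(b) For $\lambda'>\lambda$, the ratio $K_\alpha(\lambda't)/K_\alpha(\lambda t)$ decreases in $t$, strictly near $0$. So $\mu_\alpha$ is strictly decreasing, and it is clearly continuous. As $\lambda\downarrow0$, $K_\alpha(\lambda t)\uparrow1$. Thus $\mu_\alpha$ tends to the mean of the normalized $\sigma_\theta$ if $\sigma_\theta$ is finite, and to $\infty$ otherwise. As $\lambda\to\infty$, we have $\int K_\alpha(\lambda t)d\sigma_\theta\ge c\lambda^{-d/2}$, while $\int_{t>\epsilon}tK_\alpha(\lambda t)d\sigma_\theta=o(\lambda^{-d/2})$ for every $\epsilon>0$. So $\mu_\alpha\to0$.
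\end{IEEEproof}

\begin{definition}
Two admissible orders $\alpha$ and $\beta$ \emph{agree} if, for every $\theta\in\Theta$, there is $\lambda>0$ with
\[
\E_{\alpha,\theta}[f]=\E_{\beta,\lambda\theta}[f].
\]
The model is \emph{order-free} if all admissible orders agree.
\end{definition}

By Lemma \ref{lem:range}, the relation is symmetric. It says that the two projection equations are solvable for the same values of $\bar f$, and that their solutions lie on the same ray. Equivalently, the equation of one order is Fisher consistent for the contours under the family of the other order.

\begin{example}[Student distributions]
Take Lebesgue measure on $\R^d$ and $f=(x,xx^\top)$. The admissible orders are $\alpha>d/(d+2)$. The families consist of Student distributions, which are normal for $\alpha=1$ and compactly supported for $\alpha>1$. This model is order-free.
\end{example}

\begin{example}[Quadric models]\label{ex:quadric}
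Fix $r\in\{0,\dots,d\}$. For $X=(X_0,u)\in\R\times\R^d$, let
\[
\langle X,X\rangle:=X_0^2-u_1^2-\dots-u_r^2,\qquad \Hy_r:=\{X:\langle X,X\rangle=1,\ X_0>0\}.
\]
By an \emph{isometry} we mean a linear map of determinant $\pm1$ that preserves this form and $\Hy_r$. The measure $dh:=du/X_0$ on $\Hy_r$ is proportional to cone volume, so it is invariant under isometries. Lorentz transformations and the shears $u_j\mapsto u_j+c_jX_0$, $j>r$, together act transitively. For $b\in\Hy_r$, choose an isometry $G_b$ taking $e_0:=(1,0)$ to $b$. Let $u_b(X)$ be the last $d$ coordinates of $G_b^{-1}X$. Then $u_b$ is a global chart and $dh=du_b/\langle X,b\rangle$.

If $L$ is a linear form, then $L(X)/X_0=L(e_0)+L(0,u)/X_0$, and the last term is odd in $u$. Applying this to $L\circ G_b$, we obtain
\begin{equation}\label{eq:reflect}
\int_{\Hy_r}\phi(u_b)\,L\,dh=L(b)\int_{\R^d}\phi(u)\,du\qquad\text{for even }\phi,
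\end{equation}
whenever the left side converges absolutely. This is a form of the Cauchy--Schl\"omilch substitution; see \cite{MCJ}.

The \emph{quadric models} are the following $2d+1$ models. In each, $\Sp=\Hy_r$, $f=(X_0u,uu^\top)$ and $dm=L\,dh$, where
\begin{equation}\label{eq:list}
L=X_0\quad(0\le r\le d)\qquad\text{or}\qquad L=X_0+u_1\quad(1\le r\le d).
\end{equation}
Here $k=d(d+3)/2$, and $V$ consists of all quadratic forms in $X$. Let $\Theta$ correspond to the positive definite forms, modulo constants. Such a form is proper on $\Hy_r$, so it has a minimizer $b$. The element $T_\theta$ of $V$ vanishes at $b$ together with its gradient. Hence $T_\theta=u_b^\top Au_b$, and $A$ is positive definite by properness. So the model is analytic. By \eqref{eq:reflect}, the image of $m$ under $T_\theta/q(\theta)$ is the image of $du$ under $|u|^2/2$, for every $\theta$. By Theorem \ref{thm:char} below, the quadric models are therefore order-free.

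For $L=X_0$ the model is Lebesgue measure on $\R^d$ with
\[
f(u)=\Big(u\sqrt{1+u_1^2+\dots+u_r^2},\ uu^\top\Big).
\]
The case $r=0$ is the Student model. The case $r=1$, $L=X_0+u_1$, $\alpha=1$ is, after a change of variables, the multivariate inverse Gaussian family of Minami \cite{Min}. We are not aware of earlier appearances of the models with $r\ge2$.
\end{example}

\section{Characterization of order-free models}\label{sec:char}
In this section we show that a single pair of agreeing orders already forces the model to be order-free.

\begin{theorem}\label{thm:char}
For an analytic model, the following are equivalent.
\begin{enumerate}
\item[(a)] Some two distinct admissible orders agree.
\item[(b)] The model is order-free.
\item[(c)] For every $\theta\in\Theta$ there is a vector $v(\theta)$ such that $y_\theta(t)=t\,v(\theta)$ for $\sigma_\theta$-almost all $t$.
\item[(d)] The image of $m$ under $T_\theta/q(\theta)$ does not depend on $\theta$.
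\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Under (c), $\E_{\alpha,\lambda\theta}[f]=f(x(\theta))+\mu_\alpha(\lambda)v(\theta)$. So (c) implies (b) by Lemma \ref{lem:range}(b). Clearly (b) implies (a).

\emph{Equivalence of (c) and (d).} Let $G(\lambda,\theta):=\int e^{-\lambda T_\theta/q(\theta)}dm$. Since $\nabla_\theta T_\theta=f-f(x(\theta))$,
\begin{equation}\label{eq:grad}
\nabla_\theta G=-\frac\lambda q\int e^{-\lambda t/q}\,\big[y_\theta(t)-t\nabla\ln q\big]\,d\sigma_\theta(t).
\end{equation}
Under (d) this vanishes for all $\lambda$, which gives (c). Under (c), it reads
\[
\nabla_\theta G=(v-\nabla\ln q)\,\lambda\,\partial_\lambda G,
\]
and $v=\E_{1,\theta}[f-f(x(\theta))]/\E_{1,\theta}[T_\theta]$ is continuous. Solving this equation along a smooth path from $\theta$ to $\theta'$ gives $G(\lambda,\theta')=G(c\lambda,\theta)$ for all $\lambda$, with some $c>0$. By Lemma \ref{lem:basic}(c), $\lambda^{d/2}G\to(2\pi)^{d/2}$ as $\lambda\to\infty$, at both parameters. Hence $c=1$, and (d) follows.

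\emph{Proof that (a) implies (c).} Let $\alpha>\beta$ agree. Fix $\theta$, write $\sigma=\sigma_\theta$, and let $y$ be a coordinate of $y_\theta$. For $\gamma\in\{\alpha,\beta\}$, put
\[
[g]_{\gamma,\lambda}:=\int g(t)K_\gamma(\lambda t)\,d\sigma(t),\qquad Y_\gamma(\lambda):=[y]_{\gamma,\lambda}/[1]_{\gamma,\lambda}.
\]
Define $\lambda^*$ by $\mu_\beta(\lambda^*)=\mu_\alpha(\lambda)$. Since $T_\theta\in V$, agreement gives
\begin{equation}\label{eq:match}
Y_\alpha(\lambda)=Y_\beta(\lambda^*)\qquad\text{for all }\lambda>0 .
\end{equation}
This remains true if a multiple of $t$ is subtracted from $y$. We use the uniqueness theorems for the Abel, Laplace and Stieltjes transforms in the following form. If $|g|\le c(1+t)$ and $[g]_{\gamma,\lambda}=0$ for all $\lambda>\lambda_0$, then $g=0$ almost everywhere on $\{t:K_\gamma(\lambda_0t)>0\}$.

\emph{Case 1: $\beta\ge1$.} Subtract the linear term of $y$ at $0$. Suppose that $y(t)=at^j+O(t^{j+1})$ with $a\ne0$ and $j\ge2$. By Lemma \ref{lem:basic}(c), as $\lambda\to\infty$ the moments of $\lambda T_\theta$ under $p_{\gamma,\lambda\theta}$ tend to those of the density proportional to $t^{d/2-1}K_\gamma(t)$. This is a scaled beta density or a gamma density. Therefore
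\[
\frac{Y_\gamma(\lambda)}{\mu_\gamma(\lambda)^j}\longrightarrow
a\prod_{i=1}^{j-1}\Big(1+\frac{2i}d\Big)\frac{1+(\gamma-1)(d/2+1)}{1+(\gamma-1)(d/2+1+i)} .
\]
The product is strictly decreasing in $\gamma$, which contradicts \eqref{eq:match}. By analyticity, $y$ vanishes near $0$.

Since $\alpha>1$, $Y_\alpha(\lambda)=0$ for large $\lambda$, and so the same is true of $Y_\beta$. If $\beta=1$, this gives $y=0$. Let $\beta>1$, and suppose that the largest interval $[0,t_1)$ on which $y=0$ almost everywhere is bounded. The largest half-line on which $Y_\gamma$ vanishes then starts at $\lambda_\gamma:=1/[(\gamma-1)t_1]$. By \eqref{eq:match}, $\mu_\alpha(\lambda_\alpha)=\mu_\beta(\lambda_\beta)$. These two numbers are the means of $t$ under the weights $[1-t/t_1]_+^{1/(\gamma-1)}d\sigma$. They differ, because the ratio of the weights is strictly monotone. Hence $y=0$.

\emph{Case 2: $\beta<1$.} We view \eqref{eq:match} as a mean value property and study it through a Markov chain, in the manner of \cite{Vee}. Let $s:=1/(1-\beta)$. Then
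\begin{equation}\label{eq:mix}
K_\beta(t)=\int_0^\infty K_\alpha(zt)\rho(z)\,dz,\qquad
\rho(z)=c\,z^{s-1}\big[1+(\alpha-1)sz\big]^{-s-1-\frac1{\alpha-1}},
\end{equation}
where $\rho=0$ when the bracket is not positive, and $\rho(z)=cz^{s-1}e^{-sz}$ if $\alpha=1$. Indeed, the integral is a gamma integral for $\alpha=1$. Otherwise, substituting $1/(|\alpha-1|z)$ as the variable turns it into a beta integral proportional to $(s+t)^{-s}$. On $(0,1]$, the function $z^{1-s}\rho(z)$ lies between two positive constants. Let $\delta\in(0,1]$ be their ratio.

The ratio $K_\alpha/K_\beta$ is non-increasing. So $\mu_\alpha(\lambda)\le\mu_\beta(\lambda)$, that is, $\lambda^*\ge\lambda$. Consider the Markov chain $(\lambda_n)$ on $(0,\infty)$ with transition density
\[
\pi(\lambda,\xi)\propto\rho(\xi/\lambda^*)\,[t]_{\alpha,\xi}.
\]
By \eqref{eq:mix}, for $g=y$ and for $g=1$,
\[
\frac{[g]_{\beta,\lambda^*}}{[t]_{\beta,\lambda^*}}=\int\frac{[g]_{\alpha,\xi}}{[t]_{\alpha,\xi}}\,\pi(\lambda,\xi)\,d\xi .
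\]
Together with \eqref{eq:match}, this shows that $U:=Y_\alpha/\mu_\alpha$ and $1/\mu_\alpha$ are harmonic for the chain. The function $U$ is bounded by Lemma \ref{lem:basic}(c).

Fix $b>0$, start the chain above $b$, and let $\tau$ be its first time in $(0,b]$. The positive martingale $1/\mu_\alpha(\lambda_n)$ has bounded paths almost surely, and hence so does $(\lambda_n)$. From any compact set of states, the probability of entering $(0,b]$ in one step is bounded below. Thus $\tau<\infty$ almost surely.

If $\xi\le b<\lambda$, then $\xi/\lambda^*\le1$. So $\pi(\lambda,\cdot)$, conditioned on $(0,b]$, is at least $\delta$ times the probability density on $(0,b]$ proportional to $\xi^{s-1}[t]_{\alpha,\xi}$. This density does not depend on $\lambda$. The law of $\lambda_\tau$ is a mixture of these conditional laws, so it has the same lower bound. By optional stopping,
\[
|U(\lambda)-U(\lambda')|\le(1-\delta)(\sup U-\inf U)\qquad\text{for }\lambda,\lambda'>b .
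\]
Since $b$ is arbitrary, $U$ is constant. Then $[y-Ut]_{\alpha,\lambda}=0$ for all $\lambda$, and $y=Ut$.
\end{IEEEproof}

\section{Order-free models with the most parameters}\label{sec:class}
We first bound the number of parameters, and then find the models that attain the bound.

\subsection{The bound}
\begin{theorem}\label{thm:bound}
In an order-free analytic model, an element of $V$ is determined by its Taylor polynomial of degree two at any mode. In particular, $k\le d(d+3)/2$.
\end{theorem}
\begin{IEEEproof}
Let $g\in V$ vanish at $x(\theta)$, together with its first and second derivatives. By Lemma \ref{lem:basic}(b), for small $\epsilon$ the function $T_\theta+\epsilon g$ is a contour function with the same mode and the same value of $q$. By Theorem \ref{thm:char}(d), $\int e^{-T_\theta-\epsilon g}dm$ is constant in $\epsilon$. Differentiating twice gives $\int g^2e^{-T_\theta}dm=0$, so $g=0$. Hence $k+1\le1+d+d(d+1)/2$.
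\end{IEEEproof}

\begin{remark}
The non-degeneracy of the mode cannot be dropped. The homogeneous polynomials of degree $2n$ on $\R^d$ satisfy condition (c) by scaling. For $d\ge2$, the dimension of this space is unbounded in $n$.
\end{remark}

Suppose now that $k=d(d+3)/2$. Then every polynomial of degree at most two is the Taylor polynomial, at a given mode, of exactly one element of $V$. In particular, the derivative of $f$ has rank $d$ at a mode. Each nearby point is thus critical for some nearby parameter. By Lemma \ref{lem:basic}(b), the modes form an open set.

\subsection{The case $d\ge2$}
\begin{theorem}\label{thm:multi}
Let $d\ge2$. Every order-free analytic model with $d(d+3)/2$ parameters is equivalent to exactly one of the $2d+1$ quadric models \eqref{eq:list}, all of which are order-free.
\end{theorem}

\begin{IEEEproof}
The last assertion follows from Example \ref{ex:quadric} and Theorem \ref{thm:char}. Consider an order-free model with $k=d(d+3)/2$.

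\emph{Step 1: the family with a fixed mode.} Fix $\theta_0$, and take a chart $x$ centred at its mode in which $T_{\theta_0}=|x|^2+O(|x|^3)$. Let $W$ be the symmetric matrix with entries in $V$ such that
\begin{equation}\label{eq:W}
W=xx^\top+O(|x|^3).
\end{equation}
Then $\Tr W=T_{\theta_0}$. For $A$ near the identity, $\Tr(AW)$ is a contour function with $q=c(\det A)^{1/d}$. By Theorem \ref{thm:char}(d), $\int e^{-\Tr(AW)}dm$ depends only on $\det A$. By uniqueness of Laplace transforms, $W_*m$ is invariant under $W\mapsto MWM^\top$ for $M\in SL_d(\R)$ near the identity, and hence for all $M\in SL_d(\R)$.

The support of $W_*m$ is the closure of $W(\Sp)$. It is invariant, and the trace is non-negative on it. So it consists of positive semidefinite matrices. Choose $\epsilon$ so small that $N:=\{T_{\theta_0}\le\epsilon\}$ is compact and, by \eqref{eq:W}, every non-zero matrix in $W(N)$ has a simple largest eigenvalue. All points of the support with trace less than $\epsilon$ lie in $W(N)$.

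Suppose that such a point has two largest eigenvalues $\lambda_1\ge\lambda_2>0$. A suitable $M$ replaces both by $\sqrt{\lambda_1\lambda_2}$ and fixes the others. This does not increase the trace, and it produces a multiple largest eigenvalue, which is a contradiction. So $W$ has rank at most one near the mode. By analyticity, this holds on all of $\Sp$.

Thus $W_*m$ is the image under $u\mapsto uu^\top$ of a unique symmetric measure on $\R^d\setminus\{0\}$. This measure is locally finite and invariant under the transitive group $SL_d(\R)$. Therefore
\begin{equation}\label{eq:leb}
W_*m\ \text{ is the image of }\ c\,du\ \text{ under }\ u\mapsto uu^\top .
\end{equation}

The ring of convergent power series in $x$ has unique factorization. In it, $W_{11}W_{22}=W_{12}^2$. The series $W_{11}$ and $W_{22}$ are coprime, because their lowest terms $x_1^2$ and $x_2^2$ are. Hence $W_{11}=u_1^2$ with $u_1=x_1+O(|x|^2)$. Since $W_{1j}^2=u_1^2W_{jj}$, the functions $u_j:=W_{1j}/u_1$ are analytic. Then $W=uu^\top$ and $u=x+O(|x|^2)$. From now on we use $u$ as the chart.

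\emph{Step 2: the remaining statistics.} Let $\varphi\in V^d$ satisfy $\varphi(u)=u+O(|u|^3)$. Then $V$ is spanned by $1$ and the entries of $uu^\top$ and $\varphi$. The next argument is a version of the classical description of the Veronese variety through its intersecting tangent spaces; see \cite{Zak}.

Every small $b$ is a mode. Step 1 gives a matrix $W_b$ of rank at most one, whose entries span the space $V_b$ of elements of $V$ that vanish at $b$ together with their gradient. Let $u$ and $b$ be small and linearly independent. The $d+1$ matrices $W_b(u),\partial_1W_b(u),\dots,\partial_dW_b(u)$ are tangent, at $W_b(u)\neq0$, to the $d$-dimensional cone of rank-one matrices. So they are linearly dependent. The resulting functional annihilates $V_b$. Hence there are $(c,v)\ne0$ and $(c',v')$ such that
\[
c\,g(u)+v^\top\nabla g(u)=c'g(b)+v'^\top\nabla g(b)\qquad\text{for all }g\in V.
\]
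Taking $g=1$ gives $c=c'$. Taking the quadratic forms shows that the symmetric product of $u$ and $v+cu/2$ equals that of $b$ and $v'+cb/2$. So $v=\kappa b-cu/2$ and $v'=\kappa u-cb/2$, with $(c,\kappa)\ne0$. Finally take $g=\varphi$, and put $\psi(u):=2\varphi(u)-D\varphi(u)u$. We obtain
\begin{equation}\label{eq:wedge}
\big[D\varphi(u)b-D\varphi(b)u\big]\wedge\big[\psi(u)-\psi(b)\big]=0 .
\end{equation}

Letting $b\to0$ gives $u\wedge\psi(u)=0$. The part of $\psi$ of degree $j$ is $2-j$ times that of $\varphi$, and $\varphi$ has no part of degree two. Hence $u\wedge\varphi(u)=0$. It follows that $\varphi(u)=\chi(u)u$, with $\chi=1+O(|u|^2)$ analytic. Then $\psi=\omega u$, where $\omega:=\chi-u^\top\nabla\chi$, and \eqref{eq:wedge} becomes
\[
\big[\chi(u)-u^\top\nabla\chi(b)\big]\omega(u)=\big[\chi(b)-b^\top\nabla\chi(u)\big]\omega(b).
\]
Letting $b\to0$ again gives $\chi^2-\frac12u^\top\nabla(\chi^2)=1$. Comparing degrees, $\chi^2=1+u^\top Bu$ for a symmetric matrix $B$.

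By analyticity, $\varphi\varphi^\top=[1+\Tr(BW)]W$ on all of $\Sp$. By \eqref{eq:leb}, $1+u^\top Bu\ge0$ on $\R^d$. So $B$ is positive semidefinite. We can therefore define, on all of $\Sp$,
\[
X_0:=\sqrt{1+\Tr(BW)},\qquad u:=\varphi/X_0 .
\]
After a linear change of $u$, the map $X=(X_0,u)$ takes $\Sp$ into $\Hy_r$, where $r$ is the rank of $B$. The space $V$ consists of the quadratic forms in $X$.

\emph{Step 3: the measure.} Let $\nu:=X_*m$. By Definition \ref{def:model}(iii), the preimage of a small neighbourhood of $e_0$ is a small neighbourhood of the mode. So $d\nu=L\,dh$ near $e_0$, with $L$ positive and analytic. Extend $L$ to a homogeneous function of degree one.

Let $b\in\Hy_r$ be near $e_0$. By Theorem \ref{thm:bound}, $W_b=Mu_bu_b^\top M^\top$ for an invertible $M$. So \eqref{eq:leb}, applied at $b$, says that the even part of $(u_b)_*\nu$ is a multiple of Lebesgue measure. Evaluating the density at $u_b=0$ shows that the multiple is $L(b)$. Since $dh=du_b/\langle X,b\rangle$, we get
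\[
L(b+Y)+L(b-Y)=2L(b)\qquad\text{for small $Y$ with }\langle Y,b\rangle=0 .
\]
Thus the Hessian of $L$ at $b$ vanishes on this hyperplane. By homogeneity, it has $b$ in its kernel. So it is zero, and $L$ is the restriction of a linear form, which we also call $L$.

For $\theta$ near $\theta_0$, we have $T_\theta=u_b^\top Au_b$ for such a $b$. By the above and \eqref{eq:reflect},
\[
\int e^{-T_\theta}d\nu=L(b)\int e^{-u^\top Au}du=\int e^{-T_\theta}L\,dh .
\]
The images of $\nu$ and of the signed measure $L\,dh$ under $X\mapsto(X_0u,uu^\top)$ therefore have the same Laplace transform on an open set. This map is injective, so $d\nu=L\,dh$ on all of $\Hy_r$.

In particular, $L\ge0$ on $\Hy_r$. Writing $L=l_0X_0+l^\top u$, we get $l_j=0$ for $j>r$, and $|l|\le l_0$. A Lorentz transformation takes $L$ to a multiple of $X_0$ if $|l|<l_0$, and to a multiple of $X_0+u_1$ if $|l|=l_0$.

\emph{Step 4: the models are distinct.} An equivalence between two quadric models induces a diffeomorphism $\Phi:\Hy_r\to\Hy_{r'}$ that pulls quadratic forms back to quadratic forms. Composing with an isometry, assume that $\Phi(e_0)=e_0$, and let $M$ be its derivative there. By Theorem \ref{thm:bound}, $\Phi$ pulls $uu^\top$ back to $Muu^\top M^\top$ and $X_0u$ back to $X_0Mu$. Hence $\Phi(X_0,u)=(X_0,Mu)$. Thus the original map is linear and matches the two quadratic forms. It also matches the two weights $L$ up to a factor. So it preserves both $r$ and the alternative in \eqref{eq:list}.
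\end{IEEEproof}

\subsection{The case $d=1$}
Here $k\le2$ by Theorem \ref{thm:bound}. Every one-parameter analytic model is order-free, since it has only one ray. The next theorem therefore completes the classification.

\begin{theorem}\label{thm:line}
Let $d=1$ and $k=2$. Every order-free analytic model is equivalent to one of the following, with $m$ the Lebesgue measure. All of these are order-free.
\begin{center}
\begin{tabular}{|c|l|l|l|}\hline
&$f(x)$&$\Sp$&family for $\alpha=1$\\\hline
1&$(x,\,x^2)$&$\R$&normal\\
2&$(x,\,e^x)$&$\R$&log-gamma\\
3&$(e^x,\,e^{-cx})$, $0<c\le1$&$\R$&hyperbola, if $c=1$\\
4&$(\cos x,\,\sin x)$&circle&von Mises\\
5&$(x^2,\,x^{-2})$&$(0,\infty)$&inverse Gaussian, in $x^{-2}$\\
6&$(x^2,\,x\sqrt{1+x^2})$&$\R$&simplex \cite{BNJ}, in $\frac12+\frac{x}{2\sqrt{1+x^2}}$\\
7&$(\tan^2x,\,\cot^2x)$&$(0,\pi/2)$&generalized simplex, in $\sin^2x$\\\hline
\end{tabular}
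\end{center}
\end{theorem}

The content of the theorem is that the list is complete. We do not claim that its entries are new; compare \cite{Jor}.

\begin{IEEEproof}
In models 1--4, the functions $T_\theta/q(\theta)$ are translates of one another. Models 5 and 6 are the quadric models with $d=r=1$. In model 7, with $\theta_1,\theta_2>0$, we have $T_\theta=(\sqrt{\theta_1}\tan x-\sqrt{\theta_2}\cot x)^2$. The set $\{T_\theta\le t\}$ has length $\arctan[\sqrt t/(\sqrt{\theta_1}+\sqrt{\theta_2})]$. So Theorem \ref{thm:char}(d) holds in every case.

Conversely, take an order-free model and a coordinate $x$ with $dm=dx$. Then $\Sp$ is an open interval or a circle. By Lemma \ref{lem:local} of the Appendix, there are two possibilities.

(i) The derivatives of the elements of $V$ solve a second-order linear equation with constant coefficients. Then $T_\theta/q(\theta)=g(x-a)$, where $a$ is the mode and $g$ is a fixed entire function. If $\Sp$ is a circle, $g$ is periodic and we get model 4. Let $\Sp=(e_1,e_2)$. Differentiating the constant $\int_{e_1}^{e_2}e^{-g(x-a)}dx$ with respect to $a$ gives
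\[
e^{-g(e_1-a)}=e^{-g(e_2-a)},
\]
where an infinite endpoint contributes $0$. So the endpoints are both finite or both infinite. If they are finite, $g$ has period $e_2-e_1$, and we again get model 4. If $\Sp=\R$, then $g\ge0$ and $e^{-g}$ is integrable. This excludes non-real characteristic roots, two positive roots, and two negative roots. Models 1--3 remain.

(ii) After affine changes of $x$ and $f$, the statistics are one of the pairs in \eqref{eq:eight}, and $\Sp$ is contained in the interval shown there. In each case $f$ traces an arc of a conic injectively. So $T_\theta$ takes each value at most twice.

Suppose that $T_\theta$ has different limits, finite or infinite, at the two ends of $\Sp$. Then the non-critical values between these limits are taken exactly once. By Theorem \ref{thm:char}(c), an arc of $f$ lies on a line, which is impossible. So the limits are equal for every $\theta\in\Theta$. By Lemma \ref{lem:basic}(a), either $|f|\to\infty$ at both ends, or $f$ has the same finite limit at both ends.

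The first alternative leaves models 5--7. The second leaves the last two pairs of \eqref{eq:eight}, on their full intervals. For the last pair, $f$ is bounded and $m$ is infinite, contrary to Definition \ref{def:model}(i). For $(x^2,x\sqrt{1-x^2})$, the supremum of $T_\theta/q(\theta)$ is $(1-a^2)/2$. It depends on the mode $a$, contrary to Theorem \ref{thm:char}(d).
\end{IEEEproof}

\section{Applications: estimation without knowledge of the tail index}\label{sec:app}
\subsection{Estimators for the quadric models}
The normalizing factors of the quadric models are those of Student distributions, and one computation fits all orders. For $\alpha>d/(d+2)$, let $s_{\alpha,\Sigma}$ be the centred density on $\R^d$ of the form $cK_\alpha(u^\top Au)$ that has covariance $\Sigma$.

\begin{theorem}\label{thm:est}
For a quadric model and $\alpha>d/(d+2)$, the power-law family consists of the densities
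\begin{equation}\label{eq:dens}
s_{\alpha,\Sigma}\big(u_b(X)\big)\big/L(b),\qquad b\in\Hy_r,\quad\Sigma\text{ positive definite}.
\end{equation}
Let $X^{(1)},\dots,X^{(n)}$ be a sample for which $S:=\frac1n\sum_iX^{(i)}X^{(i)\top}$ is non-singular. Then $(b,\Sigma)$ solves \eqref{eq:proj} if and only if
\[
b\ \text{ minimizes }\ L(b)^2\,b^\top S^{-1}b\ \text{ on }\Hy_r,\qquad
\Sigma=\Sigma_b:=\frac1n\sum_{i=1}^nu_b(X^{(i)})\,u_b(X^{(i)})^\top .
\]
If $L=X_0$, a minimizer exists.
\end{theorem}
\begin{IEEEproof}
Admissibility of $\alpha$ and the form \eqref{eq:dens} follow from \eqref{eq:reflect}. For $\alpha=1$, the log-likelihood is concave on the open convex set $\Theta$. So solving \eqref{eq:proj} is the same as maximizing it. For fixed $b$, the maximum is at $\Sigma_b$. Its value per observation is $-\frac12\ln[L(b)^2\det\Sigma_b]$ plus a constant. Since $\Sigma_b$ is the lower block of $G_b^{-1}SG_b^{-\top}$, Cramer's rule gives $\det\Sigma_b=(\det S)\,b^\top S^{-1}b$.

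For other $\alpha$, solvability and the mode $b$ are the same by Theorem \ref{thm:char}. Also $\Sigma=\Sigma_b$, because the entries of $u_bu_b^\top$ lie in $V$. Finally, if $L=X_0\ge1$, the criterion is proper on $\Hy_r$.
\end{IEEEproof}

For $r=0$ we recover the sample mean and covariance, as in \cite{EKK,GK}.

\subsection{The robust orders}
For $\alpha>1$ the support moves with $\theta$, and the minimum divergence estimator need not solve \eqref{eq:proj}; see \cite[Sec.~IV-B]{GK}. In an order-free model, the divergence is nevertheless minimized along the correct ray.

\begin{corollary}
Consider an order-free analytic model and an admissible $\alpha\ne1$. Let $p=\phi(T_\theta)$ be a density, with $\phi$ non-increasing and $\int p^\alpha dm<\infty$. For $\theta'\in\Theta$, put $\lambda:=q(\theta')/q(\theta)$. Then
\[
\mathscr I_\alpha(p,p_{\alpha,\theta'})\ge\mathscr I_\alpha(p,p_{\alpha,\lambda\theta}),
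\]
and the same holds for $B_\alpha$.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thm:char}(d), the two model densities have the same normalizing factor and the same integral of their $\alpha$-th power. Also, the sets $\{T_{\theta'}\le t\}$ and $\{T_{\lambda\theta}\le t\}$ have the same finite $m$-measure. Since $\phi$ is non-increasing, the second set has at least as much $p$-mass as the first. So $T_{\theta'}$ is stochastically at least as large as $T_{\lambda\theta}$ under $p$. The first term of either divergence is an increasing function of the $p$-mean of $[1-(\alpha-1)T]_+/(1-\alpha)$. This last expression is non-decreasing in $T$.
\end{IEEEproof}

\section{Summary and concluding remarks}\label{sec:sum}
The generalized estimators of the mean and covariance of a Student distribution coincide with the normal ones. We traced this coincidence to a property of the statistics and the reference measure: the standardized contour function has a distribution that is free of the parameter. In an analytic model, the property follows from the agreement of any two distinct admissible orders. It limits the number of parameters to that of the Student family. For $d\ge2$, exactly $2d$ other models attain this limit, up to equivalence, and their estimators are given in Theorem \ref{thm:est}. For $d=1$ we found all order-free analytic models.

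We have not classified the order-free models with $d\ge2$ and fewer than $d(d+3)/2$ parameters. They include the von Mises--Fisher model, so not all of them are submodels of quadric models. Models with degenerate or multiple modes are also outside our results.

\section*{Appendix: The local problem in dimension one}
\begin{lemma}\label{lem:local}
Consider an order-free analytic model with $d=1$, $k=2$ and $dm=dx$. Then either $f_1'$ and $f_2'$ solve a second-order homogeneous linear equation with constant coefficients or, after affine changes of $x$ and $f$, the statistics are a restriction of one of
\begin{equation}\label{eq:eight}
\begin{array}{ll}
(x,\sqrt x)\text{ on }(0,\infty),&(x^2,x^{-2})\text{ on }(0,\infty),\\[2pt]
(x^2,x\sqrt{1+x^2})\text{ on }\R,&(x^2,x\sqrt{x^2-1})\text{ on }(1,\infty),\\[2pt]
(\tan^2\frac x2,\cot^2\frac x2)\text{ on }(0,\pi),\quad&(\tanh^2\frac x2,\coth^2\frac x2)\text{ on }(0,\infty),\\[2pt]
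(x^2,x\sqrt{1-x^2})\text{ on }(-1,1),&(1,\sinh x)/\cosh^2x\text{ on }\R .
\end{array}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: three Laplace coefficients.} Work on an interval of modes. By Theorem \ref{thm:bound}, the Wronskian of $f_1',f_2'$ does not vanish there. So these functions span the solutions of a second-order equation. Any such equation can be written as
\begin{equation}\label{eq:ode}
wy''+\tfrac32w'y'+\big(Cw-\tfrac32w''\big)y=0
\end{equation}
for analytic functions $w>0$ and $C$. Let $P,Q,R,P_4,P_5,P_6$ denote $w^{(j)}/w$ for $j=1,\dots,6$.

For a mode $a$, let $g=T_\theta/q(\theta)$ and $y_j:=g^{(j+1)}(a)$. Thus $y_0=0$ and $y_1=1$. Laplace's method gives
\[
\int e^{-\lambda g}dx\sim\sqrt{2\pi/\lambda}\,\big(1+c_1\lambda^{-1}+c_2\lambda^{-2}+c_3\lambda^{-3}+\cdots\big),
\]
where
\begin{align*}
8c_1&=-y_3+\tfrac53y_2^2,\\
48c_2&=-y_5+7y_2y_4+\tfrac{35}8y_3^2-\tfrac{105}4y_2^2y_3+\tfrac{385}{24}y_2^4,\\
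384c_3&=-y_7+12y_2y_6+21y_3y_5+\tfrac{63}5y_4^2-77y_2^2y_5-231y_2y_3y_4-\tfrac{385}8y_3^3\\
&\quad+\tfrac{1001}3y_2^3y_4+\tfrac{5005}8y_2^2y_3^2-\tfrac{25025}{24}y_2^4y_3+\tfrac{85085}{216}y_2^6 .
\end{align*}
By Theorem \ref{thm:char}(d), the $c_j$ do not depend on $a$.

Equation \eqref{eq:ode} gives $y_2=-\frac32P$ and $y_3=\frac{15}4P^2-C$. Hence $8c_1=C$, and $C$ is constant. Differentiating \eqref{eq:ode} further,
\begin{align*}
y_4&=-\tfrac{105}8P^3+\tfrac{15}4PQ+\tfrac32R+3CP,\\
y_5&=\tfrac{945}{16}P^4-\tfrac{315}8P^2Q-\tfrac{21}4PR+3P_4+C\big(3Q-\tfrac{51}4P^2\big)+C^2,\\
y_6&=-\tfrac{10395}{32}P^5+\tfrac{2835}8P^3Q-\tfrac{315}8PQ^2+\tfrac{21}8P^2R-\tfrac{63}4QR-\tfrac{39}2PP_4+\tfrac92P_5\\
&\quad+C\big(\tfrac{273}4P^3-\tfrac{171}4PQ+\tfrac32R\big)-\tfrac92C^2P,\\
y_7&=\tfrac{135135}{64}P^6-\tfrac{51975}{16}P^4Q+\tfrac{14175}{16}P^2Q^2+\tfrac{1701}8P^3R+\tfrac{483}4PQR-\tfrac{105}4R^2\\
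&\quad+108P^2P_4-48QP_4-39PP_5+6P_6\\
&\quad-C\big(\tfrac{6993}{16}P^4-465P^2Q+48Q^2+\tfrac{99}2PR+3P_4\big)+C^2(27P^2-9Q)-C^3 .
\end{align*}
Substitution gives
\begin{align*}
-16c_2&=P_4+\tfrac72PR+C\big(Q-\tfrac52P^2\big)-\tfrac98C^2,\\
-64c_3&=P_6+7PP_5-8QP_4+\tfrac{27}4P^2P_4-\tfrac{91}{10}R^2-\tfrac{203}4PQR\\
&\quad+C\big(10P_4+\tfrac{228}5PR-8Q^2+28P^2Q\big)+C^2\big(9Q-\tfrac{279}{10}P^2\big)-\tfrac{75}{16}C^3 .
\end{align*}
Since $c_2$ is constant, there is a constant $D$ with
\begin{equation}\label{eq:E2}
ww''''+\tfrac72w'w'''+C\big(ww''-\tfrac52w'^2\big)=Dw^2 .
\end{equation}
Use \eqref{eq:E2} and its first two derivatives to eliminate $P_4,P_5,P_6$ from $c_3$. The result is $320c_3=I-45CD+\frac{375}{16}C^3$, where
\begin{equation}\label{eq:E3}
I:=63R^2-78CPR+27C^2P^2-60CQ^2+30CP^2Q+D(70Q-25P^2).
\end{equation}
So $I$ equals a constant $I_0$. We also have
\begin{equation}\label{eq:sys}
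P'=Q-P^2,\qquad Q'=R-PQ,\qquad R'=D-\tfrac92PR-CQ+\tfrac52CP^2 .
\end{equation}

If $P$ is constant, then \eqref{eq:ode}, divided by $w$, has constant coefficients. Assume from now on that $P$ is not constant. We shall prove that
\begin{equation}\label{eq:alt}
C=0\ \text{ and }\ w'''=0,\qquad\text{or}\qquad C\ne0\ \text{ and }\ (\sqrt w)''=\tfrac C8\sqrt w .
\end{equation}
If $C=D=0$, then $R$ is constant by \eqref{eq:E3}, and $PR=0$ by \eqref{eq:sys}. So the first alternative holds. In Steps 2 and 3, let $(C,D)\ne(0,0)$.

\emph{Step 2: $P$ and $Q$ are algebraically dependent.} Suppose not. By \eqref{eq:sys},
\[
0=I'+9P(I-I_0)=(196D-324CQ+72CP^2)\,R+(\text{a polynomial in }P,Q).
\]
So $R$ is a rational function of $P$ and $Q$. The discriminant of $I-I_0$, as a quadratic in $R$, is therefore a square in $\mathbb C[P,Q]$. Up to a constant factor, it equals
\[
60CQ^2-(30CP^2+70D)Q+(\text{a polynomial of degree at most two in }P).
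\]
If $C=0$, this has degree one in $Q$. If $C\ne0$, its discriminant in $Q$ has the non-zero leading term $900C^2P^4$. In neither case is it a square, which is a contradiction.

\emph{Step 3: expansion at a pole.} By Step 2 and \eqref{eq:E3}, $\mathbb C(P,Q,R)$ is a function field of one variable. By \eqref{eq:sys}, it is closed under differentiation. Take a place at which $P$ has a pole, of order $n$, and let $z$ be a local parameter. The derivation is $e(z)\,d/dz$ for a non-zero Laurent series $e$, of order $1-j$, say. Equation \eqref{eq:E2} reads
\[
P'''+\tfrac{15}2PP''+3P'^2+\tfrac{33}2P^2P'+\tfrac92P^4+C\big(P'-\tfrac32P^2\big)=D .
\]
If $j<n$, the term $P^4$ has a higher pole than all the others. If $j>n$, the term $P'''$ does. Hence $j=n$, and $\xi:=\int dz/e(z)$ has order $n$. So $P$ is a Puiseux series $\kappa/\xi+\cdots$ with $\kappa\ne0$, and the derivation is $d/d\xi$.

The coefficient of $\xi^{-6}$ in $I$ is $63[\kappa(\kappa-1)(\kappa-2)]^2$. Thus $\kappa\in\{1,2\}$. The formal series
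\[
\tilde w:=\exp\int P\,d\xi=\xi^\kappa+\sum_{i>\kappa}w_i\xi^i
\]
satisfies \eqref{eq:E2}. In the coefficient of $\xi^{\kappa+i-4}$ in that equation, $w_i$ occurs with the factor $i(i-1)(i-2)(i-3+\frac72\kappa)$. Otherwise only earlier coefficients occur. So $\tilde w$ has integer exponents, and it is determined by $C$, $D$ and, when $\kappa=1$, by $w_2$.

\emph{Case $\kappa=2$.} Here $\tilde w=\xi^2+\frac C{24}\xi^4+\cdots$ is even. The coefficient of $\xi^{-2}$ in $I$ is $40D-15C^2$. Hence $D=3C^2/8$ and $C\ne0$. For this $D$, the function $\gamma^{-2}\sinh^2(\gamma\xi)$ with $\gamma^2=C/8$ solves \eqref{eq:E2}. By uniqueness, it is $\tilde w$. Therefore $2Q-P^2=C/2$ in the function field, which is the second alternative of \eqref{eq:alt}.

\emph{Case $\kappa=1$.} Here $w_3=5C/42$, and the coefficient of $\xi^{-3}$ in $I$ is $60Cw_2$. If $C=0$, the coefficient of $\xi^{-2}$ is $-25D\ne0$, which is impossible. So $C\ne0$, $w_2=0$, and $\tilde w$ is odd. Rescale $\xi$ by a complex constant so that $C=210$, and renormalize $\tilde w$. Then \eqref{eq:E2} gives
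\[
w_3=25,\qquad D=330w_5-7875,\qquad w_7=1125-\tfrac{17}7w_5 .
\]
Consequently
\begin{align*}
\xi P&=1+50\xi^2+(4w_5-1250)\xi^4+\cdots,\\
Q&=150+(20w_5-3750)\xi^2+(141000-752w_5)\xi^4+\cdots,\\
\xi R&=150+(60w_5-3750)\xi^2+(330000-2160w_5)\xi^4+\cdots .
\end{align*}
The coefficient of $\xi^{-2}$ in $I$ is $25(43848-D)$. So $w_5=17241/110$, in lowest terms. The coefficient of $\xi^2$ in $I$ is
\[
1800\,\big(346w_5^2-133049w_5+12571125\big).
\]
It is non-zero by the rational root test, since $110$ does not divide $346$. So this case cannot occur, and \eqref{eq:alt} is proved.

\emph{Step 4: the statistics.} Recall that $P$ is not constant. By \eqref{eq:alt}, up to an affine change of $x$ and a constant factor, $w$ is one of
\[
x,\quad x^2,\quad1+x^2,\quad x^2-1,\quad\sin^2x,\quad\sinh^2x,\quad1-x^2,\quad\cosh^2x .
\]
In the variable $t=\int dx/\sqrt w$, equation \eqref{eq:ode} for $y=g'$ becomes $g_{ttt}=(2w''-Cw)\,g_t$. The factor $2w''-Cw$ equals $0$ in the first case, $4$ in the next five, and $-4$ in the last two. Solving gives the eight pairs of \eqref{eq:eight}, read row by row. Each pair has a pole or a branch point at every finite endpoint of the interval shown. By analyticity, $\Sp$ is contained in that interval and the formula holds on all of $\Sp$.
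\end{IEEEproof}

\end{document}
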